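# Tight Bounds on Count Reports for Proactive Data-Parallel Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the proactive data-parallel (PDP) framework, a parameter server pulls updates once its $P$ workers have together processed $K$ data points. It estimates that moment from three count reports per worker. We determine how many messages accurate pulling requires, assuming instant delivery and worker speeds that depend on neither $K$ nor the messages. Suppose that $K\in(N,2N]$, that the pull may come up to $\Delta$ points early, and that $n=N/\max\{\Delta,P\}$ is large. The classical protocol uses $O(P\log n)$ messages, which is optimal in the worst case for protocols that never err.

We give a deterministic protocol that never errs and, for *every* pattern of speeds, uses $O(P\log n/\log\log n)$ messages for all but a vanishing fraction of the values of $K$. No protocol that never errs has a lower order of average cost, even with synchronized clocks and speeds that vary by only 1%. If error probability $1/3$ is allowed and $n\ge P^2$, the optimal average cost is $\Theta(P\log n/(\log P+\log\log n))$. For Poisson workers, exact and error-free pulling costs $\Theta(P\log\log n)$ expected messages in the worst case over their rates.

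## KEYWORDS

parameter server, stragglers, distributed monitoring, communication lower bounds, smoothed analysis

## 1 INTRODUCTION

Large machine learning models are commonly trained by a cluster of workers and a parameter server [10]. In the Bulk Synchronous Parallel model [12], each worker completes a fixed workload between updates, so one slow worker holds up the rest.

The PDP framework of Zhao, Zhou and Gao [14] fixes only the total workload $K$, called the *pulling point*. The server must then find out when the total reaches $K$. In PDP, each worker reports after one, two and three quarters of $K/P$ points, and the server extrapolates from the times of these reports. The accuracy of this rule is not analyzed in [14].

Existing theory covers two extremes. For arbitrary inputs, detecting the $K$-th point deterministically takes $\Theta(P\log(K/P))$ messages in the worst case, and the optimal protocol does not extrapolate [3, 6]. If each point comes from an independently drawn worker, learning the distribution reduces the cost to $O(P\log\log K)$ [13]. Neither result tells us what extrapolation achieves for a typical $K$ when speeds keep changing, as in the dynamic clusters of [14].

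In this paper, we show that extrapolation helps without any assumption on the speeds, and we determine by how much. A run can be irregular at every scale around a few pulling points, but not around most of them. We make three contributions, with $n$ as in the abstract. All assume instant delivery and speeds that do not react to $K$ or to the messages.

- **An upper bound for every run.** A deterministic protocol without clocks always pulls on time. On every run, it uses $O(P\log n/\log\log n)$ messages for all but a $9e^{-\sqrt{\log n}}$ fraction of the pulling points in $(N,2N]$.
- **Matching lower bounds.** For protocols that never err, the optimal average cost over a window of $J$ pulling points is $\Theta(P\log(N/J)+P\log n/\log\log n)$, where $\max\{\Delta,P\}\le J\le N$. The lower bound allows clocks, randomness, messages of any length, and any fixed bound $\rho>1$ on the ratio of speeds. For $J=N$ and $n\ge P^2$, we also determine the cost when errors are allowed.
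- **The Poisson case.** For exact, error-free pulling, we sharpen the expected cost to $O(P\log\log(K/P))$ and prove a matching lower bound. The double logarithm of [13] is therefore necessary, even with clocks and known equal rates.

Section 2 defines the problem. Section 3 presents the protocol and Section 4 bounds its cost. Section 5 proves the lower bounds, and Section 6 treats Poisson workers. Section 7 discusses related works and Section 8 concludes.

## 2 THE PULLING PROBLEM

In this section, we model one interval between two pulls.

### 2.1 Workers and Messages

There are $P\ge2$ workers. A *run* specifies the times at which each worker finishes its data points. It is fixed in advance and continues indefinitely. Number the points $1,2,\dots$ in order of completion, and let $c_j(A)$ be the number of points in a set $A$ that worker $j$ finishes.

Messages pass between a worker and the server and arrive instantly. Simultaneous events are serialized in a fixed order, which we regard as part of the clock. The *cost* is the number of messages sent before the pull, in either direction. A broadcast costs $P$.

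Fix integers $N$ and $\Delta\ge0$. All parties know these and the pulling point $K\in(N,2N]$. A pull is *correct* if the number of finished points at that moment lies in $[K-\Delta,K]$. Put

$$u=\max\{\Delta,P\},\qquad n=N/u .$$

Throughout, $n$ exceeds a sufficiently large constant, and logarithms are natural.

### 2.2 Protocols

A protocol is *always correct* on a class of runs if it pulls correctly on every run in the class, for every value of its random coins. It has *bounded error* if it pulls correctly with probability at least $2/3$ on every such run.

Our protocols use no clocks and send messages of $O(\log N)$ bits. Our lower bounds allow a party to act at any time, based on a common clock, shared coins and its entire local history.

## 3 PREDICTIVE PULLING PROTOCOL

We first give an overview, and then describe the workers and the server.

### 3.1 Overview

The protocol has an integer parameter $B\ge32$ and proceeds in iterations. At the start of an iteration, the server knows the exact number $R$ of points that remain before $K$.

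- If $R\le\Delta$, it pulls.
- Otherwise, if $R\le16P$, it has every further point reported and pulls at the $R$-th. This costs $O(P)$.
- Otherwise, it runs an *observation round* and then a *prediction round*.

The first round measures each worker's share of the work. The second uses those shares to let most workers stay silent until $K$ is close. A wrong prediction can end the round early, but cannot make the pull late.

### 3.2 Worker Design

At the start of a round, worker $j$ receives an integer quota $s_j\ge0$ and the spacing $w=\lfloor R/(4P)\rfloor\ge R/(8P)$. Counting from the start of the round, it reports at its points

$$s_j+1,\quad s_j+w+1,\quad s_j+2w+1,\quad\dots$$

If it has finished $c_j$ points, the server therefore knows the number

$$U_j=s_j+w\left\lceil (c_j-s_j)_+/w\right\rceil,\qquad\text{where}\quad c_j\le U_j\le\max\{s_j,\,c_j+w\}. \tag{1}$$

### 3.3 Parameter Server Design

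Each round has an integer limit $L$ with $\sum_js_j<L\le R$. The server ends the round as soon as $\sum_jU_j\ge L$, and then collects the exact counts.

Just before the last point of the round, the total count is at most $\sum_jU_j\le L-1$. So the round contains at most $L$ points. It has at most $\lceil L/w\rceil\le 8P$ reports and costs $O(P)$.

**Observation round.** Take all $s_j=0$ and $L=\lceil R/2\rceil$. Let worker $j$ finish $m_j$ points, and put $m=\sum_jm_j$. By (1), $m\ge L-Pw$, so

$$R/4\le m\le\lceil R/2\rceil. \tag{2}$$

**Prediction round.** Take $L=R-m$ and $z=L-\lceil5R/B\rceil$. Since $R,B\ge32$, we have $0<z\le3m$. Set

$$\hat s_j=\left\lfloor\frac{m_j}{m}z+\frac{R}{BP}\right\rfloor,\qquad s_j=\min\left\{\hat s_j,\left\lfloor\frac{BR}{P}\right\rfloor\right\}. \tag{3}$$

These quotas are admissible, because $\sum_j\hat s_j\le z+R/B<L$. The cap limits the damage when a very fast worker slows down.

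The two rounds contain at most $R$ points, so the protocol is always correct on all runs. By (2), every iteration reduces $R$ to at most $3R/4$. The cost thus never exceeds $O(P\log n)$.

### 3.4 Progress of an Iteration

Call worker $j$ *steady* in an iteration if there is a number $p_j$ such that

$$\bigl|c_j(A)-p_j|A|\bigr|\le\frac{R}{4BP}\quad\text{for every interval }A\subseteq(K-R,K]. \tag{4}$$

**Lemma 3.1.** *If at most $2P/B^2$ workers are not steady, the iteration leaves at most $5R/B$ points remaining.*

*Proof.* Let $c_j$ be worker $j$'s count among the $z$ points that follow the observation round. We bound the values $U_j$ at these counts.

For a steady worker, (4) and $z\le3m$ give $|c_j-m_jz/m|\le R/(BP)$. Hence

$$c_j\le\hat s_j\le c_j+\frac{2R}{BP}.$$

If its quota is not capped, then $U_j=\hat s_j$. If it is capped, then (1) gives $U_j\le c_j+2R/(BP)+w$. At most $P/B$ quotas are capped, since $\sum_j\hat s_j<R$.

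For a worker that is not steady, (1) and (3) give $U_j\le c_j+BR/P$. Summing,

$$\sum_jU_j\le z+\frac{2R}{B}+\frac PB\cdot\frac{R}{4P}+\frac{2P}{B^2}\cdot\frac{BR}{P}<z+\frac{5R}{B}\le L.$$

The $U_j$ never decrease during a round, so the round contains at least $z+1$ points. At most $L-z-1\le5R/B$ remain. ∎

## 4 MESSAGE COST OF THE PROTOCOL

In this section, we fix an arbitrary run. We show that, for most $K$, Lemma 3.1 applies at most scales. Take

$$B=\max\{32,\lceil(\log n)^{1/30}\rceil\}.$$

An iteration is at *level* $\ell$ if it starts with $B^{\ell-1}<R\le B^\ell$. An *$i$-block* is an interval $(qB^i,(q+1)B^i]$ with $q\ge0$ an integer. Write $I_i$ for the $i$-block that contains $K$. For a block $I$, define

$$y_j(I)=\frac{P\,c_j(I)}{|I|},\qquad\Psi(I)=\frac1P\sum_j\sqrt{y_j(I)}.$$

Since $\sum_jy_j(I)=P$, we have $0\le\Psi(I)\le1$. For $\ell\ge5$, let

$$Z_\ell=\Psi(I_{\ell+1})-\operatorname{avg}_{I'}\Psi(I'),$$

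where $I'$ ranges over the $(\ell-5)$-blocks in $I_{\ell+1}$. Concavity gives $Z_\ell\ge0$.

Call level $\ell$ *good* for $K$ if $Z_\ell\le B^{-14}$ and $K$ is not among the first $B^\ell$ points of $I_{\ell+1}$.

**Lemma 4.1.** *At most two iterations take place at a good level.*

*Proof.* Consider an iteration at a good level $\ell$. Then $(K-R,K]\subseteq I_{\ell+1}$. For a worker $j$, write $y=y_j(I_{\ell+1})$ and $y'=y_j(I')$, and put

$$d_j=\sqrt y-\operatorname{avg}\sqrt{y'}\ge0.$$

The $d_j$ have mean $Z_\ell$, and the values $y$ have mean 1. By Markov's inequality, all but $2P/B^2$ workers satisfy both $d_j\le B^{-12}$ and $y\le B^2$. We show that these workers are steady.

Since $\operatorname{avg}y'=y$, the Cauchy–Schwarz inequality gives

$$\bigl(\operatorname{avg}|y'-y|\bigr)^2\le\operatorname{avg}(\sqrt{y'}-\sqrt y)^2\cdot\operatorname{avg}(\sqrt{y'}+\sqrt y)^2\le2\sqrt y\,d_j\cdot4y\le B^{-8}.$$

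Take $p_j=y/P$. If $A$ is a union of blocks $I'$, it follows that

$$\bigl|c_j(A)-p_j|A|\bigr|\le B^{\ell+1}B^{-4}/P=B^{\ell-3}/P.$$

Any interval in $I_{\ell+1}$ lies between two such unions whose sizes differ from its own by at most $2B^{\ell-5}$. This adds an error of at most $2p_jB^{\ell-5}\le2B^{\ell-3}/P$. As $3B^{\ell-3}\le R/(4B)$, condition (4) holds.

Lemma 3.1 now applies to every iteration at this level. Two of them leave at most $25B^{\ell-2}\le B^{\ell-1}$ points. ∎

Iterations that run the two rounds have $u<R\le2N$. They occupy a fixed set of at most $M=\log(2n)/\log B+2$ levels, which we call *relevant*. Put $k=\lceil\log n/\log^2B\rceil$.

**Lemma 4.2.** *Let $K$ be uniform in an $h$-block. With probability at least $1-3e^{-\sqrt{\log n}}$, at most $2k$ relevant levels in $[5,h-1]$ fail to be good.*

*Proof.* The block $I_{\ell+1}$ determines $Z_\ell$ and all $Z_i$ with $i>\ell$. Moreover,

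$$Z_\ell=\Psi(I_{\ell+1})-\mathbb E[\Psi(I_{\ell-5})\mid I_{\ell+1}].$$

Telescoping and $0\le\Psi\le1$ give

$$\mathbb E\Bigl[\sum_{i=5}^{\ell}Z_i\Bigm|I_{\ell+1}\Bigr]\le6.$$

Let $Z=\sum_{\ell=5}^{h-1}Z_\ell$. Applying the last inequality repeatedly to the innermost sum,

$$\mathbb EZ^r\le r!\sum_{\ell_1\ge\dots\ge\ell_r}\mathbb E[Z_{\ell_1}\cdots Z_{\ell_r}]\le r!\,6^r.$$

Thus $\mathbb Ee^{Z/12}\le2$, and $Z\le12\sqrt{\log n}$ except with probability $2e^{-\sqrt{\log n}}$. When this bound holds, the number of levels with $Z_\ell>B^{-14}$ is at most

$$12B^{14}\sqrt{\log n}=O\bigl((\log n)^{29/30}\bigr),$$

which is at most $k$ for large $n$.

The second condition fails at level $\ell$ exactly when the base-$B$ digit of $K-1$ with weight $B^\ell$ is zero. These digits are independent and uniform. The probability that $k$ relevant digits vanish is at most

$$\left(\frac{eM}{kB}\right)^k\le e^{-k}\le e^{-\sqrt{\log n}},$$

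because $M/k=O(\log B)$ and $n$ is large. ∎

A *window* is a set of $J$ consecutive integers in $(N,2N]$, where $u\le J\le N$.

**Theorem 4.3.** *For every run and every window of size $J$, the protocol has cost*

$$O\left(P\log\frac NJ+\frac{P\log n}{\log\log n}\right) \tag{5}$$

*for all but a $9e^{-\sqrt{\log n}}$ fraction of the pulling points in the window. Its average cost over the window also satisfies (5). The constants are absolute.*

*Proof.* Choose $h$ with $B^h\le J<B^{h+1}$. The window is covered by $h$-blocks of total size at most $3J$. The conclusion of Lemma 4.2 therefore holds outside the stated fraction. For such a $K$, we count iterations, using that each reduces $R$ to at most $3R/4$.

- Levels $\ell\ge h$ have $R>J/B^2$ and take $O(\log(N/J)+\log B)$ iterations.
- Levels $\ell\le4$ take $O(\log B)$ iterations.
- Good levels take at most $2M$ iterations, by Lemma 4.1.
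- The remaining levels number at most $2k$ and take $O(\log B)$ iterations each.

Each iteration costs $O(P)$, and $\log B=\Theta(\log\log n)$. This proves (5). The exceptional pulling points cost $O(P\log n)$ each, so they add only $O(P)$ to the average. ∎

## 5 LOWER BOUNDS

In this section, we show that (5) cannot be improved, even when speeds are nearly constant. We first construct the runs, and then treat always-correct and bounded-error protocols in turn.

Fix $\rho\in(1,2]$ and put $\delta=(\rho-1)/2$. Lower bounds for this range also hold for larger $\rho$. Constants in this section, including the least admissible $n$, may depend on $\rho$.

In a *$\rho$-run*, worker $j$ has a speed $v_j(t)\in[1,\rho]$, which it may observe. Its progress is $x_j(t)=\int_0^tv_j$, and it has finished $\lfloor x_j(t)\rfloor$ points. Let $X=\sum_jx_j$, and define $t^*$ by $X(t^*)=K$. The slope of $X$ lies in $[P,2P]$. A correct pull at time $t$ therefore satisfies

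$$K-\Delta\le X(t)\le K+P,\qquad|t-t^*|\le u/P. \tag{6}$$

### 5.1 Speeds That Fluctuate at Every Scale

Choose an integer $H\ge1$ and a number $D\ge7$ with $8D^H\le n$. Put $T_\ell=D^\ell u/P$ and $a=\delta/H$. With independent variables $\xi_{j,\ell,i}$ uniform on $[-1,1]$, define

$$v_j(t)=1+\delta+a\sum_{\ell=1}^H\xi_{j,\ell,\lfloor t/T_\ell\rfloor}. \tag{7}$$

This is a distribution on $\rho$-runs that does not depend on $K$.

Fix $K$. For $1\le\ell\le H$, let $t_\ell$ be the first multiple of $T_\ell$ at which $K-X(t_\ell)\le6PT_\ell$. Since $K>8PT_H$, we have $t_\ell>0$, and so $K-X(t_\ell)>4PT_\ell$. Hence

$$2T_\ell<t^*-t_\ell\le6T_\ell.$$

Define the *periods*

$$W_\ell=[t_\ell,t'_\ell],\qquad t'_\ell=t^*-7T_{\ell-1}.$$

They are pairwise disjoint, and by (6) they end before any correct pull. Also, $W_\ell$ contains $[t_\ell,t_\ell+T_\ell]$. A worker is *silent* in a period if it neither sends nor receives during it. The cost is at least the number of pairs $(j,\ell)$ such that $j$ is not silent in $W_\ell$.

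Now fix $\ell$, and abbreviate $\xi_j=\xi_{j,\ell,t_\ell/T_\ell}$. Let $\mathcal G$ consist of $t_\ell$, all the other variables in (7), and the protocol's coins. We use three facts.

1. Given $\mathcal G$, the $\xi_j$ are independent and uniform. Indeed, the event $t_\ell=iT_\ell$ does not involve the variables $\xi_{j,\ell,i}$.
2. $\mathcal G$ determines the execution before time $t_\ell$. Together with $\xi_j$, it determines the whole input of worker $j$.
3. For $t\ge t_\ell+T_\ell$, we have $x_j(t)=x_j^0(t)+aT_\ell\xi_j$, where $\mathcal G$ determines $x_j^0$. Thus $t^*$ is a function of $\mathcal G$ and $\sum_j\xi_j$. Changing this sum by $\gamma$ moves $t^*$ by at least $aT_\ell|\gamma|/(2P)$.

### 5.2 Always-Correct Protocols

Near the pulling point, an always-correct server needs a tight upper bound on most workers' progress. We show that a silent worker is unlikely to provide one.

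**Theorem 5.1.** *There is one distribution on $\rho$-runs under which, for every $K\in(N,2N]$, every protocol that is always correct on $\rho$-runs has expected cost $\Omega(P\log n/\log\log n)$.*

*Proof.* Use (7) with $H=\lfloor\frac34\log n/\log\log n\rfloor$ and $D=120/a$. For large $n$ we have $D\le\log n$, so $8D^H\le n$.

Fix $\ell$ and the coins. The *transcript* of worker $j$ is the timed list of its messages through time $t'_\ell$. Call a speed function with values in $[1,\rho]$ *consistent* if the worker, given that function and the incoming messages, would send exactly the outgoing messages. Let $V_j$ be the supremum of its progress at time $t'_\ell$ over consistent speed functions.

Replacing every worker's input by a consistent one leaves the server's view through $t'_\ell$ unchanged. The server has not yet pulled, and it must be correct on the new run too. By (6), this forces $\sum_jV_j\le K+P$.

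The *slacks* $V_j-x_j(t'_\ell)$ are nonnegative. Since $T_{\ell-1}\ge1$, their sum is at most

$$P+K-X(t'_\ell)\le P+14PT_{\ell-1}\le15PT_{\ell-1}.$$

So more than half of the workers have *small* slack, meaning at most $30T_{\ell-1}$.

If $j$ is silent in $W_\ell$, its transcript is the part determined by $\mathcal G$, followed by silence until $t'_\ell$. On this event, $V_j$ equals a function of $\mathcal G$ and $\sum_i\xi_i$. By Fact 3, silence and small slack together confine $\xi_j$ to an interval of length

$$\frac{30T_{\ell-1}}{aT_\ell}=\frac14,$$

whose position depends only on $\mathcal G$ and $\sum_i\xi_i$.

Choose $j'\ne j$, and condition on $\mathcal G$ and all $\xi_i$ with $i\ne j,j'$. The pair $(\xi_j,\xi_j+\xi_{j'})$ has density at most $1/4$, and its second coordinate lies in $[-2,2]$. The event thus has probability at most $\frac14\cdot4\cdot\frac14=\frac14$.

In expectation, at least $P/2-P/4$ workers are not silent in $W_\ell$. Summing over $\ell$ gives expected cost at least $PH/4$. ∎

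If the distribution may depend on $K$, the fluctuations can be made larger.

**Proposition 5.2.** *For each $K\in(N,2N]$, there is a distribution on $\rho$-runs under which every protocol that is always correct on $\rho$-runs has expected cost $\Omega(P\log n)$.*

*Proof.* Take $D=120/\delta$ and $H=\lfloor\log(n/8)/\log D\rfloor$. Define $T_\ell$, $t_\ell$ and $W_\ell$ as above for the function $X(t)=(1+\delta)Pt$.

Pair the workers, leaving out at most one. On each interval $[t_\ell,t_\ell+T_\ell)$, give the members of each pair speeds $1+\delta\pm\delta\xi$, with a fresh $\xi$ uniform on $[-1,1]$. All other speeds are $1+\delta$. The intervals are disjoint, so this is a $\rho$-run with total progress $X$.

As in Theorem 5.1, more than half of the workers have small slack at $t'_\ell$. At least $P/3$ of them are paired. The time $t'_\ell$ is now deterministic. Given the coins and the other levels, silence and small slack confine a paired worker's $\xi$ to a fixed interval of length $1/4$. This has probability at most $1/8$. Each period therefore has at least $P/3-P/8$ messages in expectation. ∎

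### 5.3 Bounded-Error Protocols

An estimator such as PDP's does not certify its answer, so it needs a different argument. We use the fact that neither a worker nor the rest of the system can locate $t^*$ alone.

**Theorem 5.3.** *Suppose $n\ge P^2$. There is one distribution on $\rho$-runs under which, for every $K\in(N,2N]$, every protocol that pulls correctly with probability at least $2/3$ has expected cost*

$$\Omega\left(\frac{P\log n}{\log P+\log\log n}\right).$$

*Proof.* Use (7) with $H=\lfloor\frac34\log n/\log(P\log n)\rfloor$ and $D=84P/a$. For large $n$ we have $H\ge1$ and $D\le P\log n$, so $8D^H\le n$.

Fix $\ell$ and $j$, and define two times in $[t_\ell,\infty]$.

- $\alpha$ is the first time at which worker $j$ would send, if it received nothing from $t_\ell$ on.
- $\beta$ is the first time at which the server would pull or send to $j$, if it received nothing from $j$ from $t_\ell$ on.

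Given $\mathcal G$, the time $\alpha$ depends only on $\xi_j$, and $\beta$ depends only on the other $\xi_i$. So each is unaffected by at least one of these variables.

Condition on everything but such a variable. By Fact 3, $t^*$ lies in a given interval of length $14T_{\ell-1}$ only if that variable lies in an interval of length $28P/(aD)=1/3$. This has probability at most $1/6$. Hence, with probability at least $2/3$, both $\alpha$ and $\beta$ are more than $7T_{\ell-1}$ away from $t^*$. With probability at least $1/3$, the pull is also correct.

Suppose both events occur. The real execution agrees with both hypothetical ones until $\tau=\min\{\alpha,\beta\}$. Thus $\tau$ is the first time from $t_\ell$ on at which $j$ exchanges a message or the server pulls. By (6), $\tau\le t^*+T_0$, and therefore $\tau<t^*-7T_{\ell-1}$. This is too early for a correct pull, so $j$ exchanges a message in $W_\ell$.

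Summing over $j$ and $\ell$ gives expected cost at least $PH/3$. ∎

In particular, for fixed $P$ and $\rho$, no rule with a constant number of messages per worker attains tolerance $\Delta=o(K)$ with probability $2/3$. This holds however the report times are used.

### 5.4 Optimal Cost

The *optimal cost* of a window is the infimum over protocols of the supremum over runs of the expected cost, with $K$ uniform in the window.

**Theorem 5.4.** *The following hold both for all runs and for $\rho$-runs with any fixed $\rho>1$.*

*(a) For always-correct protocols and any window of size $J$, the optimal cost is*

$$\Theta\left(P\log\frac NJ+\frac{P\log n}{\log\log n}\right).$$

*(b) For bounded-error protocols, the window $(N,2N]$ and $n\ge P^2$, the optimal cost is*

$$\Theta\left(\frac{P\log n}{\log P+\log\log n}\right).$$

*Proof.* (a) Theorem 4.3 gives the upper bound, and Theorem 5.1 gives the second term of the lower bound. For the first term, we may assume that $N/J$ is large. Let $K'$ be the last point of the window. A correct pull for any $K$ in the window is correct for $K'$ with tolerance $\Delta+J\le2J$. Proposition 5.2, applied with this tolerance, gives one distribution with expected cost $\Omega(P\log(N/J))$ for all these $K$.

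(b) Theorem 5.3 gives the lower bound. If $P\le\log n$, Theorem 4.3 gives the upper bound. Otherwise we use the known sampling approach [3, 9].

While $R>u$, report each point independently with probability $P/R$. At the $\lceil P-P^{3/4}\rceil$-th report, collect the exact counts. Such a round costs $O(P)$. By Chernoff bounds, it leaves between $0$ and $2P^{-1/4}R$ points, except with probability $e^{-\Omega(\sqrt P)}$. If it fails, pull at once.

After $O(\log n/\log P)$ successful rounds we have $R\le u$, and we finish as in Section 3.1. Since $P>\log n$, the total failure probability is below $1/3$ for large $n$. ∎

## 6 POISSON WORKERS

In this section, the workers finish points according to independent Poisson processes of constant rates. Each point then comes from worker $j$ independently with some probability $p_j$, as in [13]. We take $\Delta=0$, so $n=N/P$.

**Theorem 6.1.** *For every $K\in(N,2N]$, there is a deterministic protocol without clocks that is always correct on all runs and has expected cost $O(P\log\log n)$ for all rates, without knowing them. If all rates equal 1, every protocol that is always correct on all runs has expected cost $\Omega(P\log\log n)$, even with clocks.*

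*Proof. Upper bound.* Run the protocol of Section 3, choosing $B=\max\{32,\lfloor(R/P)^{1/5}\rfloor\}$ anew in each iteration. Suppose $R/P\ge64^5$, and condition on the past.

By Kolmogorov's inequality, worker $j$'s count deviates from its mean by more than $R/(8BP)$ on some prefix of the next $R$ points with probability at most $64B^2P^2p_j/R$. Otherwise the worker is steady. By Markov's inequality, the hypothesis of Lemma 3.1 fails with probability at most

$$32B^4P/R\le32/B\le1/2.$$

When the hypothesis holds, $R/P$ drops to at most $10(R/P)^{4/5}\le(R/P)^{0.92}$. Thus $O(\log\log n)$ expected iterations bring $R/P$ below $64^5$. A constant number more finish the task.

*Lower bound.* Put $\lambda_0=n$ and $\lambda_{i+1}=\lambda_i^{1/3}$. Let $t_i$ be the time at which point $K-\lfloor P\lambda_i\rfloor$ is finished. There are $\Omega(\log\log n)$ indices for which $\lambda_i$ exceeds a sufficiently large constant. Fix one.

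Let $V_j$ be the largest count at time $t_{i+1}$ that is consistent with worker $j$'s transcript. The server has not yet pulled, so the replacement argument of Theorem 5.1 gives $\sum_jV_j\le K$. Hence at least half of the workers have a count within $2\lambda_i^{1/3}$ of $V_j$.

Condition on the coins, the execution through $t_i$, and all later completion times, but not on which workers own those later points. If $j$ is silent in $(t_i,t_{i+1}]$, then $V_j$ takes a value fixed by this conditioning. Its count in that interval is binomial with variance at least $\lambda_i/4$, so each value has probability $O(\lambda_i^{-1/2})$.

The probability that $j$ is both silent and within $2\lambda_i^{1/3}$ of $V_j$ is therefore $O(\lambda_i^{-1/6})\le1/4$. Each of these disjoint intervals has at least $P/4$ messages in expectation. ∎

## 7 RELATED WORKS

Detecting when distributed counters reach a threshold is a basic monitoring problem. Cormode, Muthukrishnan and Yi [3] and Garg, Garg and Sabharwal [6] established its logarithmic worst-case cost. Our observation round is a version of their halving step. Their lower bounds choose the input for a given threshold. Theorem 4.3 shows that no input is that hard for more than a vanishing fraction of thresholds.

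Prediction has been used to reduce monitoring traffic by Cormode and Garofalakis [2], and adaptive local thresholds by Keralapura, Cormode and Ramamirtham [8]. The closest work is that of Wu, Gan and Zhang [13]. They assign quotas according to known or learned shares, and our prediction round builds on that idea. Their $O(P\log\log K)$ guarantee holds with high probability for independent, identically distributed arrivals. Theorem 4.3 requires no distribution on the run, and Theorem 6.1 supplies a lower bound in their setting.

Random sampling lowers the cost when errors are allowed [3]. Kim and Park [9] give a probabilistic protocol whose number of rounds is logarithmic to base $P$. Theorem 5.3 shows that this order of cost is optimal when $\log n\le P\le\sqrt n$. Huang, Yi and Zhang [7] and Cohen, Shechner and Stemmer [1] study the different task of maintaining an approximate count at all times.

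The principle that a bounded sequence has nearly constant averages at most locations and scales appears in Drucker [4], Feige, Koren and Tennenholtz [5], and Qiao and Valiant [11]. Section 4 uses this principle. The square-root potential and the capped quotas let us apply it to all $P$ workers without any dependence on $P$ in the number of iterations. The replacement step in Section 5.2 is the standard rectangle argument of communication complexity.

## 8 CONCLUSION

We determined how far the count-report mechanism of PDP can be improved when delivery is instant and runs are fixed in advance. Without errors, extrapolation saves a factor of order $\log\log n$ over the classical worst-case bound, on every run and for almost every pulling point. No larger average saving can be guaranteed, even with clocks and nearly constant speeds. The bounds are asymptotic, and we have not optimized their constants or evaluated the protocol experimentally. The corresponding costs under message latency remain open.
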